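# Sub-Logarithmic Gap-Dependent Bounds for Two-Player Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-play in two-player turn-based stochastic games (2-TBSG) can be scored by the vanilla regret: the sum over $K$ episodes of the absolute difference between the value of the game and the value of the policies played. The known gap-dependent bounds are logarithmic in $K$, like the single-agent lower bound. We show that randomized Markov policies reduce the order to $\sqrt{\log K}$ in every tabular game where play can end both above and below the game's value in expectation. We identify the leading constant as the solution of a shortest-path problem, and we prove that no consistent learner improves it outside a null set of games. Under a non-degeneracy condition, the order returns to $\log K$ if the policies are deterministic or if errors of only one sign are possible.

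## 1 Introduction

A single agent in an unknown Markov decision process must typically try suboptimal actions about $\log K$ times in $K$ episodes, and it pays the sub-optimality gap on each trial. This explains why gap-dependent regret bounds are logarithmic [LR85, GL97, SJ19].

Dou, Yang, Wang and Du [DYWD22] brought such bounds to 2-TBSG. For the policy pairs $\nu_1,\dots,\nu_K$ chosen by a learner who controls both players, they study the **vanilla regret**
$$\mathrm{Regret}(K)=\sum_{k=1}^K\left|V^*-V^{\nu_k}\right|.$$
Using deterministic policies, they bound its expectation by $O(H^6SA\log(SAT)/\mathrm{gap}^+_{\min})$, where $T$ is the total number of steps. The lower bound they compare with is the single-agent one.

Their regret decomposition has a feature with no single-agent counterpart: the gaps of the two players have opposite signs. They remove the signs by the triangle inequality. We ask what the signs are worth. *Can one player's exploration pay for the other's, and what cost remains?*

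With randomized policies, the learner can explore in proportions that make the expected gains and losses cancel within each episode. It must estimate these proportions, and after $n$ exploratory episodes its error is of order $n^{-1/2}$. About $\log K$ such episodes are still needed, so their total cost should be of order $\sqrt{\log K}$. We prove this and determine the constant. Our three main results are as follows.

- Let $\kappa=\min\{\max_\nu V^\nu-V^*,\ V^*-\min_\nu V^\nu\}$. One algorithm has expected regret $O(\log K)$ in every tabular game, and at most $(\Gamma+o(1))\sqrt{\log K}$ in every game with $\kappa>0$. The constant $\Gamma$ is given by a variational formula and satisfies $\Gamma\le\sqrt{2H^7SA/\kappa}\,/\,\mathrm{gap}^+_{\min}$.
- Every consistent learner has $\limsup_K\mathbb E[\mathrm{Regret}(K)]/\sqrt{\log K}\ge\Gamma$ in almost every game with $\kappa>0$.
- In non-degenerate games with $\kappa>0$ we have $\Gamma>0$. In almost every non-degenerate game, the regret is $\Omega(\log K)$ if $\kappa=0$ or if the policies are deterministic.

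The main technical point is that the price of an exploratory episode now depends on how much has already been learned. The linear program of [GL97] is therefore replaced by a shortest-path problem. The lower bound combines a change of measure, which determines where the path must end, with a Bayesian estimation argument, which prices each part of it (Section 5).

Unlike the bound of [DYWD22], our results are asymptotic in $K$, and we do not claim computational efficiency. They concern the vanilla regret only, since a policy pair with the right value can still be exploitable.

## 2 Related Works

**Single-agent problems.** Instance-dependent logarithmic bounds go back to [LR85, GL97]. See [OPT18, SJ19, TPL21] for tabular MDPs. Dong and Ma [DM23] attain the optimal coefficient of $\log K$ by estimating the model, testing it with a likelihood ratio, and falling back on UCB if the test fails. We borrow this outline. In these works the cost of exploration is linear in the visit counts.

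**Zero-sum games.** The closest work is [DYWD22]. For matrix games, logarithmic or polylogarithmic bounds are known for self-play [ILTW25, YD25] and against an arbitrary opponent [ILM+26, Zha26]. In [YD25] it is noted that a signed value regret can be negative. Here the absolute value is taken in each episode, so nothing cancels across episodes. The criterion $|V^*-V^\nu|$ for mixed strategies is used in [MJR23], which studies the sample complexity of a single final answer. To our knowledge, no $o(\log K)$ guarantee for the vanilla regret has appeared before.

**Estimation.** Our path length is built from the Cramér–Rao variance of policy evaluation [JL16]. Proving an efficiency bound outside a null set by a Bayesian argument is an idea of Le Cam [LC53]. In [AAW26], Gaussian estimation errors are summed to obtain an exact coefficient for the $\sqrt T$ cumulative gap of Thompson sampling in matrix games.

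## 3 Preliminaries and Notations

**Setting.** An episode has $H$ steps. The states form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, each of size at most $S$, and the last layer is terminal. Each nonterminal state belongs to the max-player or the min-player and has at most $A$ actions. A *move* is a pair $x=(s,a)$, and $\mathcal X$ is the set of moves.

A move in layer $h$ has a known finite set $\mathcal Y_x\subset[0,1]\times\mathcal S_{h+1}$ of conceivable outcomes $y=(r,s')$, each consisting of a reward and a next state. Its outcome is drawn from an unknown distribution $\theta_x$. Thus a game is a point
$$\theta\in\Theta=\prod_x\Delta(\mathcal Y_x).$$
Taking $\mathcal Y_x=\{r(x)\}\times\mathcal S_{h+1}$ gives the tabular model of [DYWD22] with known rewards and a fixed initial state. Other choices give Bernoulli rewards or game trees.

A game is *interior* if all outcomes have positive probability. We assume that every state is reachable in interior games. "Almost every" refers to Lebesgue measure on $\Theta$.

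**Policies and values.** A *policy* $\nu$ is a pair of randomized Markov policies, that is, an action distribution at each state. Write $V^\nu_\theta(s)$ for its value, $V_\theta^\nu=V^\nu_\theta(s_1)$, and $d^\nu_\theta(x)$ for the probability that it makes move $x$. We drop $\theta$ when it is the true game. The minimax values are $V^*$ and $Q^*$. We set $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$, and $\mathrm{gap}^+_{\min}$ is the least nonzero $|\mathrm{gap}(x)|$. Telescoping gives the standard identities
$$V^*-V^\nu=\sum_x d^\nu(x)\,\mathrm{gap}(x),\qquad V^\nu_{\lambda'}-V^\nu_\lambda=\sum_x d^\nu_\lambda(x)\left\langle\lambda'_x-\lambda_x,\ r+V^\nu_{\lambda'}(s')\right\rangle.\tag{1}$$

A *flow* is a nonnegative multiple of some $d^\nu$. Any nonnegative combination $n$ of occupancy measures, including those of history-dependent strategies, is a flow: take $\nu(a\mid s)\propto n(s,a)$.

For an outcome $y=(r,s')$ in the support of $\theta_x$, define
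$$g^\nu_x(y)=d^\nu(x)\,(r+V^\nu(s')),\qquad v^\nu(x)=\mathrm{Var}_{\theta_x}(r+V^\nu(s')),\qquad \sigma^\nu(x)=d^\nu(x)\sqrt{v^\nu(x)}.$$
Then $\sigma^\nu(x)$ is the standard deviation of $g_x^\nu$, and $\sigma^\nu(x)\le Hd^\nu(x)/2$.

**Regret.** The learner knows $K$, chooses $\nu_k$ from the past, and observes the trajectory. Let $R_K(\theta)=\mathbb E_\theta[\mathrm{Regret}(K)]$. The learner is *consistent* if $R_K(\theta)=o(K^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$.

A game is *two-sided* if $\kappa>0$, and *one-sided* otherwise. It is two-sided whenever each player has a suboptimal action at some state that optimal play can reach.

**Pruned games and information.** Let $\mathcal O$ be the set of moves made with positive probability when both players choose uniformly among optimal actions. The *pruned game* allows only the moves of $\mathcal O$ at states that occur in $\mathcal O$, and allows all moves elsewhere. Let $\nu^\circ$ be its uniform policy, so that $V^{\nu^\circ}=V^*$. Let $V_\lambda^{\mathcal O}$ be its minimax value under parameter $\lambda$. Define
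$$\mathrm{Alt}(\mathcal O)=\{\lambda\in\Theta:V^{\mathcal O}_\lambda\ne V^*_\lambda\},\qquad I_\theta(n,\lambda)=\sum_x n(x)\,\mathrm{KL}(\theta_x\|\lambda_x),$$
with $0\cdot\infty=0$. A vector $n$ is *sufficient* if $I_\theta(n,\lambda)\ge1$ for all $\lambda\in\mathrm{Alt}(\mathcal O)$.

**Schedules and the constant $\Gamma$.** A *schedule* is a step function $t\mapsto\nu_t$ on an interval $[0,T]$. Its *counts* are $n_t=\int_0^t d^{\nu_u}\,du$. It is *balanced* if $V^{\nu_t}=V^*$ for all $t$, and *sufficient* if $n_T$ is sufficient. For $F\supseteq\mathcal O$ and $\delta\ge0$, put
$$\ell^F_\delta=\int_0^T\Bigg(\sum_{x\notin F}\frac{\sigma^{\nu_t}(x)^2}{n_t(x)+\delta}\Bigg)^{1/2}dt,$$
with $0/0=0$. The *length* of the schedule is $\ell=\ell_0^{\mathcal O}$. For a two-sided game, define
$$\Gamma(\theta)=c_0\inf\{\ell:\text{the schedule is balanced and sufficient}\},\qquad c_0=\sqrt{2/\pi}.$$
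A constant schedule $\nu$ with final counts $n$ has length
$$2\Big(\sum_{x\notin\mathcal O}v^\nu(x)\,n(x)\Big)^{1/2}.\tag{2}$$

**Balancing a policy.** Let $\nu^+$ and $\nu^-$ be deterministic policies that maximize and minimize the value in a game $\lambda$, and let $w$ lie between their values. If $V^\nu_\lambda\le w$, let $\mathrm{Bal}_\lambda(\nu,w)$ be a policy with occupancy measure $(1-\epsilon)d_\lambda^\nu+\epsilon d_\lambda^{\nu^+}$, where $\epsilon$ is the least weight that gives value $w$. If $V^\nu_\lambda>w$, use $\nu^-$ instead.

**Mathematical notations.** Throughout, $L=\log K$, and $K$ is large. Constants $c,C$ and those in $O(\cdot)$ may depend on the game but not on $K$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Operations on Schedules).**

(a) $0\le\ell^F_0-\ell^F_\delta\le H|\mathcal X|\sqrt\delta$.

(b) Stretching time by a factor $u$ multiplies the final counts by $u$ and $\ell^F_0$ by $\sqrt u$. Moreover, $\ell_0^F$ is subadditive under concatenation.

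(c) In a two-sided game, some balanced schedule of length $O(\sqrt\delta)$ gives every reachable move a count of at least $\delta$.

In particular, at arbitrarily small extra length, a balanced sufficient schedule can be made to have positive counts on all reachable moves and $\inf_{\lambda\in\mathrm{Alt}(\mathcal O)}I_\theta(n_T,\lambda)>1$. We call this *adding slack*.

**Lemma 2 (Local Stability).** Fix a two-sided $\theta$. Let $B$ be a sufficiently small closed ball about $\theta$ among the games with the same supports. Let $\|\nu-\nu'\|$ be the total variation distance between trajectory laws under $\theta$. The following hold uniformly over $\lambda,\lambda'\in B$ and over policies.

(a) $d^\nu_\lambda$, $V^\nu_\lambda$, $g^\nu_{\lambda,x}$ and $\sigma^\nu_\lambda$ are Lipschitz in $(\nu,\lambda)$.

(b) If $|w-V^*_\theta|\le\kappa/4$, then $\|\mathrm{Bal}_\lambda(\nu,w)-\nu\|\le C|V^\nu_\lambda-w|$.

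(c) Suppose two schedules, evaluated in $\lambda$ and $\lambda'$ respectively, satisfy $\int_0^T(\|\nu_t-\nu_t'\|+\|\lambda-\lambda'\|)\,dt\le\epsilon$. Then their counts differ by $O(\epsilon)$ and their values of $\ell_0^F$ differ by $O(\sqrt\epsilon)$, uniformly in $T$.

(d) Suppose $\|\lambda-\lambda'\|\le\epsilon<1$ and $|z(x,y)-n(x)\lambda_x(y)|\le\epsilon\, n(x)\lambda_x(y)$ for all $x,y$. Then for every $\zeta\in\Theta$,
$$\sum_{x,y}z(x,y)\log\frac{\lambda'_x(y)}{\zeta_x(y)}\ge(1-\epsilon)I_\lambda(n,\zeta)-C\epsilon\|n\|_1.$$

(e) Suppose $\lambda$ and $\lambda'$ agree on $F$, and let $q=\sum_{x\notin F}d^\nu_\theta(x)$. Then
$$\Big|V^\nu_{\lambda'}-V^\nu_\lambda-\sum_{x\notin F}\langle\lambda'_x-\lambda_x,g^\nu_{\lambda,x}\rangle\Big|\le Cq\|\lambda'-\lambda\|^2,$$
and $|\sigma^\nu_{\lambda'}(x)-\sigma^\nu_\lambda(x)|\le Cq\|\lambda'-\lambda\|$ for $x\notin F$.

## 4 Regret Upper Bound for Tabular 2-TBSG

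Our algorithm uses a logarithmic-regret learner as a fallback. Appendix B gives a short construction.

**Lemma 3 (Fallback).** There is a learner, using deterministic policies, with $R_K(\theta)=O(\log K)$ in every game.

---

**Algorithm 1: Balanced Exploration on 2-TBSG**

**Define:** $M=\log L$ and $\eta=L^{-1/10}$. In empirical games, unvisited moves receive the uniform outcome distribution.

1. **Warm-up.** Play uniformly for $\lceil L^{1/3}\rceil$ episodes, and let $\tilde\theta$ be the empirical game. Compute $\mathcal O$ in $\tilde\theta$, treating actions with $|\mathrm{gap}|\le\eta$ as optimal. This determines the pruned game and $\nu^\circ$.

2. **Planning.** A *plan* is a list of policies $\rho_1,\dots,\rho_m$ with $m\le LM$, viewed as a schedule giving each policy time $1/L$. Let $\tilde n$ be its final counts in $\tilde\theta$. It is *admissible* if
   - (i) $|V_{\tilde\theta}^{\rho_k}-V_{\tilde\theta}^{\nu^\circ}|\le\eta$ for all $k$;
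   - (ii) $\tilde n(x)\ge1/M$ for every move made in the warm-up;
   - (iii) $I_{\tilde\theta}(\tilde n,\lambda)\ge1+1/M$ for all $\lambda\in\mathrm{Alt}(\mathcal O)$.

   If $\kappa(\tilde\theta)\le\eta$ or no plan is admissible, run the fallback on the full game until the end. Otherwise choose an admissible plan whose length in $\tilde\theta$ is within $\eta$ of the infimum.

3. **Estimating the value.** Play $\nu^\circ$ for $\lceil L^2\rceil$ episodes.

4. **Exploration.** For $k=1,\dots,m$, let $\hat\theta$ be the empirical game from all data so far, and play $\nu_k=\mathrm{Bal}_{\hat\theta}(\rho_k,V^{\nu^\circ}_{\hat\theta})$.

5. **Test.** Accept if $\prod\tilde\theta_x(y)\ge K\prod\lambda_x(y)$ for all $\lambda\in\mathrm{Alt}(\mathcal O)$, where the products run over the observations $(x,y)$ of Phase 4. For the remaining episodes, run the fallback on the pruned game if the test accepts, and on the full game otherwise.

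---

**Theorem 1 (Main Theorem 1: Sub-Logarithmic Regret Bound).** Algorithm 1 has $R_K(\theta)=O(\log K)$ for every $\theta\in\Theta$. For every two-sided $\theta$,
$$\limsup_{K\to\infty}\frac{R_K(\theta)}{\sqrt{\log K}}\ \le\ \Gamma(\theta)\ \le\ \frac{\sqrt{2H^7SA/\kappa}}{\mathrm{gap}^+_{\min}}.$$

Optimal actions need not be unique, and the supports of the $\theta_x$ need not be known. Sections 4.1–4.3 prove the first inequality and Section 4.4 proves the second. For the first, we may assume that $\theta_x$ is uniform at unreachable moves, since this changes neither the interaction nor $\Gamma$.

### 4.1 First Step: Reduction to a Concentration Event

Given the warm-up, the Phase 4 product $\prod\tilde\theta_x(y)/\theta_x(y)$ has expectation at most one. By Markov's inequality, the test accepts a pruned game with the wrong value with probability at most $1/K$. This contributes at most $H$ to $R_K$.

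In all other cases the fallback has conditional expected regret $O(L)$, because there are finitely many pruned games. Phases 1–4 last $O(L^2)$ episodes. Hence any event of probability $O(L^{-2})$ that is settled before the fallback starts contributes only $O(1)$.

For each move, draw in advance two independent i.i.d. lists of outcomes $(y_i)$, one for Phase 1 and one for Phases 3–4. Let $\mathcal E_{\rm conc}$ be the event that the following hold.

- Each reachable move is made at least $cL^{1/3}$ times in Phase 1. If Phase 3 is run with the true $\mathcal O$, each move of $\mathcal O$ is made at least $cL^2$ times there.
- For every list and every interval $J\subseteq[1,L^3]$, we have $\|\sum_{i\in J}(\mathbf 1_{y_i}-\theta_x)\|\le M\sqrt{|J|}$.
- In every initial segment of Phase 4, the number of times each move is made is within $L^{0.6}$ of the sum of its conditional probabilities.

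By the Hoeffding and Azuma inequalities, $\mathcal E_{\rm conc}$ fails with probability $o(L^{-2})$. We work on this event from now on.

After $N$ visits to a reachable move, at any time from the end of Phase 1 to the end of Phase 4,
$$\|\hat\theta_x-\theta_x\|\le2M/\sqrt N=o(\eta).\tag{3}$$
Thus the empirical games have the true supports, and Phase 1 finds the true $\mathcal O$. If $\theta$ is one-sided, then $\kappa(\tilde\theta)\le\eta$ and the regret is $O(L)$. Assume from now on that $\theta$ is two-sided.

### 4.2 Second Step: The Plan Is Short and the Test Accepts

Take a balanced sufficient schedule of nearly minimal length and add slack. Extend it by $\nu^\circ$ to an integer duration, and round its switching times to multiples of $1/L$. By (3) and Lemma 2(a,c,d), the result is admissible for large $K$, and its length in $\tilde\theta$ differs from the original length by $o(1)$. Applying Lemma 2(c) to the plan actually chosen shows that its length in the true game satisfies
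$$c_0\,\ell\le\Gamma+o(1),\tag{4}$$
uniformly on $\mathcal E_{\rm conc}$.

By (i), (3) and Lemma 2(b), we have $\|\nu_k-\rho_k\|=O(\eta)$. Put $a_k(x)=\sum_{i<k}d^{\rho_i}(x)$. In the first $k-1$ episodes of Phase 4, move $x$ is made $a_k(x)+O(ML^{0.9})$ times. Phase 3 makes only moves of $\mathcal O$. So the total number $N_k(x)$ of visits before the $k$-th episode of Phase 4 satisfies
$$|N_k(x)-a_k(x)|\le L^{0.91}\qquad(x\notin\mathcal O).\tag{5}$$

Let $Lz(x,y)$ be the number of observations of $(x,y)$ in Phase 4. The same estimates give $z(x,y)=\tilde n(x)\tilde\theta_x(y)+O(L^{-0.09})$. Both $z(x,y)$ and $\tilde n(x)\tilde\theta_x(y)$ vanish for impossible observations. For the others, (ii) makes the relative error $O(ML^{-0.09})$. By (iii) and Lemma 2(d), every log-likelihood ratio in the test is at least
$$L\left(1+1/M-O(M^2L^{-0.09})\right)\ge L.$$
The test therefore accepts.

Every policy of the true pruned game has value $V^*$, so Phases 3 and 5 cost nothing. Phase 1 costs $O(L^{1/3})$. Only Phase 4 remains.

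### 4.3 Third Step: Summing the Estimation Errors

Condition on the warm-up, which fixes the plan. Let $e_{k,x}=\hat\theta_x-\theta_x$ at the $k$-th episode of Phase 4. We have $V^{\nu_k}_{\hat\theta}=V^{\nu^\circ}_{\hat\theta}$ and $V^{\nu^\circ}_\theta=V^*$. Also $\|e_{k,x}\|=O(M/L)$ for $x\in\mathcal O$. Applying (1) to $\nu_k$ and to $\nu^\circ$ gives
$$V^*-V^{\nu_k}=\sum_{x\notin\mathcal O}d^{\nu_k}(x)\left\langle e_{k,x},\ r+V^{\nu_k}_{\hat\theta}(s')\right\rangle+O(M/L).\tag{6}$$
The remainders sum to $O(M^2)$. Call $x\notin\mathcal O$ *mature* at time $k$ if $a_k(x)\ge L^{0.98}$.

Consider first the moves that are not mature. By (3) and (5), the corresponding term of (6) has absolute value at most
$$CM\,d^{\nu_k}(x)\,N_k(x)^{-1/2}\,\mathbf 1\{1\le N_k(x)\le2L^{0.98}\}.$$
In expectation, we may replace $d^{\nu_k}(x)$ by the indicator that $x$ is made in episode $k$. These terms then sum to $O(ML^{0.49})$.

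For a mature move, let $e^\circ_{k,x}$ be the error of the empirical distribution of the first $\lceil a_k(x)\rceil$ entries of its second list. The samples defining $e_{k,x}$ and $e^\circ_{k,x}$ differ by the warm-up and by an interval of length $O(L^{0.91})$. Accounting also for the change of normalization,
$$\|e_{k,x}-e^\circ_{k,x}\|=O(ML^{0.455-0.98})+O(ML^{0.91-1.47})=O(ML^{-0.525}).$$
Moreover, $\|e_{k,x}\|=O(ML^{-0.49})$, and $d^{\nu_k}(x)(r+V_{\hat\theta}^{\nu_k}(s'))=g^{\rho_k}_x+O(\eta)$ by Lemma 2(a). The mature terms of (6) therefore add up to
$$X_k=\sum_{x\text{ mature}}\langle e^\circ_{k,x},g_x^{\rho_k}\rangle$$
with error $O(ML^{-0.525})$. Over at most $LM$ episodes, these errors sum to $o(\sqrt L)$.

Conditionally on the warm-up alone, $X_k$ is a sum of independent centered variables, each of size $O(L^{-0.98})$. Its variance is
$$\mathrm{Var}\,X_k=\sum_{x\text{ mature}}\frac{\sigma^{\rho_k}(x)^2}{\lceil a_k(x)\rceil}.$$
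We use the $L^1$ Berry–Esseen theorem [CGS11]: a sum of independent centered variables $\xi_i$ with total variance $s^2$ is within Wasserstein distance $C\sum_i\mathbb E|\xi_i|^3/s^2$ of $\mathcal N(0,s^2)$. It gives
$$\mathbb E|X_k|\le c_0\sqrt{\mathrm{Var}\,X_k}+O(L^{-0.98}).$$
During the $k$-th time slot of the plan, $Ln_t(x)\le a_k(x)+1\le(1+o(1))a_k(x)$ for every mature $x$. Hence
$$\sum_k\sqrt{\mathrm{Var}\,X_k}\le(1+o(1))\sqrt L\,\ell.$$
Together with (4), this proves $R_K\le(\Gamma+o(1))\sqrt L$.

### 4.4 Fourth Step: Bounding the Constant by the Gap

Write $\Delta=\mathrm{gap}^+_{\min}$ and $u=2H^2/\Delta^2$. Let $\lambda\in\mathrm{Alt}(\mathcal O)$. At some state $s$ occurring in $\mathcal O$, no action is optimal in both $\theta$ and $\lambda$. Otherwise backward induction would give $V_\lambda^{\mathcal O}=V^*_\lambda$.

Comparing a $\theta$-optimal action with a $\lambda$-optimal one, we find $a$ with $|Q^*_\lambda(s,a)-Q^*_\theta(s,a)|\ge\Delta/2$. Since $Q^*$ is a max-min over deterministic policies, some deterministic $j$ has $|V^j_\lambda(s)-V^j_\theta(s)|\ge\Delta/2$. Let $d^j_s$ be its occupancy measure in $\theta$ when started at $s$. Pinsker's inequality and the chain rule give $I_\theta(d^j_s,\lambda)\ge1/u$.

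For each move $x$, choose $(s_x,j_x)$ to maximize $d^j_s(x)$ over states $s$ occurring in $\mathcal O$ and deterministic $j$. Consider the strategy that follows $\nu^\circ$ and switches to $j_x$ on reaching $s_x$. Give it weight $u/\mathbb P^{\nu^\circ}(\text{reach }s_x)$, and sum the weighted occupancy measures over $x$. The resulting flow dominates every $u\,d^j_s$, so it is sufficient.

This flow has mass at most $uH|\mathcal X|$ outside $\mathcal O$, and $|\sum_xn(x)\,\mathrm{gap}(x)|\le uH|\mathcal X|$. We cancel the latter sum by adding $d^{\nu^+}$ or $d^{\nu^-}$ with weight at most $uH|\mathcal X|/\kappa$. As $\kappa\le H/2$, the mass outside $\mathcal O$ is now at most $\frac32uH^2|\mathcal X|/\kappa$.

The constant schedule for this flow is balanced and sufficient. By (2), $v^\nu\le H^2/4$ and $|\mathcal X|\le HSA$, its length is at most $\sqrt{3H^7SA/\kappa}/\Delta$. Since $3c_0^2<2$, Theorem 1 follows. ∎

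## 5 Regret Lower Bound for Tabular 2-TBSG

**Theorem 2 (Main Theorem 2: Optimality of the Constant).** For every consistent learner, almost every two-sided $\theta\in\Theta$ satisfies
$$\limsup_{K\to\infty}\frac{R_K(\theta)}{\sqrt{\log K}}\ge\Gamma(\theta).$$

The exceptional null set may depend on the learner. We show that the learner's policies trace out a schedule of length nearly $\Gamma/c_0$ or more, and then that the learner pays for this length.

### 5.1 First Step: Necessary Information and Free Moves

The first lemma adapts the change of measure of [LR85]. It is proved in Appendix C.

**Lemma 4 (Necessary Information).** Let $\theta,\lambda$ be interior games with $V^*_\lambda\ne V^*_\theta$, and let $\delta\in(0,1)$. For a consistent learner, put $n=L^{-1}\sum_{k\le K}d_\theta^{\nu_k}$. Then
$$\mathbb P_\theta\big(I_\theta(n,\lambda)\le1-\delta\ \text{ and }\ \mathrm{Regret}(K)\le L\big)\to0.$$

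Some moves can be explored at arbitrarily small cost, and we must separate them from the rest. Let $\mathrm{cost}(x)$ be the infimum of the lengths of balanced schedules with $n_T(x)\ge1$. The set of *free* moves is $F=\{x:\mathrm{cost}(x)=0\}$. It contains $\mathcal O$. Define
$$\Lambda=\{\lambda\in\mathrm{Alt}(\mathcal O):\lambda\text{ is interior and agrees with }\theta\text{ on }F\},\qquad\phi(n)=\inf_{\lambda\in\Lambda}I_\theta(n,\lambda),$$
with $\inf\emptyset=\infty$. Call a game *regular* if it is interior and its sets of optimal actions are constant in a neighborhood. The next lemma is proved in Appendix D.

**Lemma 5 (Free Moves Can Be Ignored).** Almost every game is regular, and $\Gamma$ and $\mathrm{cost}(x)$ are Borel functions on the regular two-sided games. In almost every two-sided game, every balanced schedule satisfies:

(a) $\ell_0^F\ge\mathrm{cost}(x)\sqrt{n_T(x)}$ for every $x$;

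(b) $c_0\,\ell_0^F\ge\Gamma\sqrt p$ whenever $0<p<\infty$ and $\phi(n_T)\ge p$.

Suppose that Theorem 2 fails. By a countable decomposition, there are constants $\gamma>\gamma'>0$, $c>0$ and $K_0$, and a Borel set $G$ of positive measure, with the following properties.

- $G$ lies in the concentric half of a ball $B$ as in Lemma 2, consisting of regular two-sided games.
- Lemma 5 holds throughout $G$, and $\mathcal O$ and $F$ are constant on $G$.
- On $G$, we have $\Gamma\ge\gamma$ and $\mathrm{cost}(x)\ge c$ for all $x\notin F$.
- On $G$, we have $R_K\le\gamma'\sqrt L$ for all $K\ge K_0$.

### 5.2 Second Step: The Learner Traces a Long Schedule

Choose $D$ with $c_0c\sqrt{D/2}\ge\gamma$, and fix a small $\delta>0$. In the rest of this section, constants $C$ do not depend on $\delta$ or on $\theta\in G$.

Let $N_k(x)$ count the visits to $x$ before episode $k$. Let $\tau$ be the first episode after which some $x\notin F$ has been made at least $DL$ times, and let $\tau=K$ if this never happens. Define
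$$\alpha_k(x)=N_k(x)+\lceil\delta L\rceil+|\mathcal Y_x|,\qquad\Sigma_k(\lambda)^2=\sum_{x\notin F}\frac{\sigma_\lambda^{\nu_k}(x)^2}{\alpha_k(x)+1}.$$
We claim that for each $\theta\in G$, with probability tending to one,
$$c_0\sum_{k\le\tau}\Sigma_k(\theta)\ge(\gamma-C\sqrt\delta)\sqrt L.\tag{7}$$

By Markov's inequality, $\mathrm{Regret}(K)\le L^{2/3}$ with probability tending to one. For $x\notin F$, the martingale $N_{k+1}(x)-\sum_{i\le k}d^{\nu_i}(x)$, stopped at $\tau$, has variance at most $DL+1$. By Doob's inequality, it stays within $L^{2/3}$ of zero with probability tending to one. Assume that these events hold.

Give each of $\nu_1,\dots,\nu_\tau$ time $1/L$, and let $n$ be the final counts of this schedule. In its $k$-th slot, $L(n_t(x)+2\delta)\ge\alpha_k(x)+1$ for $x\notin F$. By Lemma 1(a),
$$\ell_0^F\le L^{-1/2}\sum_{k\le\tau}\Sigma_k(\theta)+C\sqrt\delta.\tag{8}$$

Replace each $\nu_k$ by $\mathrm{Bal}_\theta(\nu_k,V^*)$. By Lemma 2(b,c), this changes the counts by $O(L^{-1/3})$ and $\ell_0^F$ by $o(1)$. Appending a short schedule from Lemma 1(c), we obtain a balanced schedule whose final counts dominate $n$ and which satisfies (8) up to $o(1)$.

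If some count outside $F$ reaches $DL$, then $n(x)\ge D/2$ for that move. Lemma 5(a) and the choice of $D$ then give (7).

Otherwise $\tau=K$, and the coordinates of $n$ outside $F$ lie in $[0,D+1]$. The function $\phi$ depends only on these coordinates. It is monotone and positively homogeneous, hence lower semicontinuous on the nonnegative orthant. So the part of this cube where $\phi\le1-2\delta$ is compact. It is covered by finitely many open sets $\{I_\theta(\cdot,\lambda)<1-\delta\}$ with $\lambda\in\Lambda$.

Each such $\lambda$ satisfies $V^*_\lambda\ne V^{\mathcal O}_\lambda=V^*_\theta$. By Lemma 4, outside an event of vanishing probability we have $\phi(n)>1-2\delta$. Lemma 5(b) now gives (7).

### 5.3 Third Step: Each Episode Pays Its Standard Deviation

Draw $\theta$ uniformly from $\Theta$. Let $\mathcal F_0$ be generated by $(\theta_x)_{x\in F}$ and by $\lceil\delta L\rceil$ additional independent outcomes of each $x\notin F$. Let $\mathcal F_k$ also contain the first $k-1$ episodes and the policies $\nu_1,\dots,\nu_k$.

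The likelihood factorizes over moves. Hence, given $\mathcal F_k$, the $\theta_x$ with $x\notin F$ are independent Dirichlet vectors with total parameters $\alpha_k(x)$. Their conditional mean $\bar\theta_k=\mathbb E[\theta\mid\mathcal F_k]$ satisfies
$$\mathbb E\big[\|\theta-\bar\theta_k\|^2\mid\mathcal F_k\big]\le C/(\delta L).\tag{9}$$

Put $p_k=\mathbb P(\theta\notin G\mid\mathcal F_k)$. As $K\to\infty$, Lévy's zero-one law gives $p_0\to\mathbf 1\{\theta\notin G\}$ in probability. For any $\epsilon>0$, Doob's inequality gives $\mathbb P(p_0\le\epsilon,\ \max_kp_k>\delta)\le\epsilon/\delta$. Therefore
$$\mathbb P\big(\theta\in G,\ \max_kp_k>\delta\big)\to0.\tag{10}$$

Let $\mathcal A_k=\{k\le\tau,\ p_k\le\delta\}\in\mathcal F_k$. For small $\delta$, we have $\bar\theta_k\in B$ on $\mathcal A_k$. On this event, consider
$$Y_k=\sum_{x\notin F}\big\langle\theta_x-\bar\theta_{k,x},\ g^{\nu_k}_{\bar\theta_k,x}\big\rangle.$$
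By the Dirichlet covariance formula, its conditional variance is exactly $\Sigma_k(\bar\theta_k)^2$.

The total Dirichlet parameters are at least $\delta L$, and their proportions are bounded away from zero. Representing Dirichlet vectors by normalized gamma variables, the central limit theorem shows that the standardized posterior tends uniformly to a standard Gaussian. Thus $Y_k/\Sigma_k(\bar\theta_k)$, whenever defined, is within bounded-Lipschitz distance $o(1)$ of $Z\sim\mathcal N(0,1)$, uniformly on $\mathcal A_k$.

For every real $b$, the variable $|b+Z|$ stochastically dominates $|Z|$. Hence $\mathbb E\min\{|b+Z|,\delta^{-1/2}\}\ge c_0-\sqrt\delta$. Restricting to $\theta\in G$ loses at most $p_k\delta^{-1/2}\le\sqrt\delta$. So for large $K$ and every $\mathcal F_k$-measurable $b$,
$$\mathbb E\big[\mathbf 1_G\,|b+Y_k|\mid\mathcal F_k\big]\ge(c_0-3\sqrt\delta)\,\Sigma_k(\bar\theta_k)\qquad\text{on }\mathcal A_k.\tag{11}$$

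Let $q_k=\sum_{x\notin F}d^{\nu_k}(x)$, evaluated at the center of $B$. For $\theta\in G$ we have $V^*_\theta=V^{\nu^\circ}_{\bar\theta_k}$, because $\mathcal O\subseteq F$. Taking $b=V^{\nu_k}_{\bar\theta_k}-V^{\nu^\circ}_{\bar\theta_k}$, Lemma 2(e) gives
$$|V^{\nu_k}_\theta-V^*_\theta|\ge|b+Y_k|-Cq_k\|\theta-\bar\theta_k\|^2,\qquad\Sigma_k(\theta)\le\Sigma_k(\bar\theta_k)+\frac{Cq_k\|\theta-\bar\theta_k\|}{\sqrt{\delta L}}.$$
Combining these with (9) and (11), and summing over $k$,
$$\mathbb E[\mathbf 1_G\,\mathrm{Regret}(K)]\ge(c_0-3\sqrt\delta)\,\mathbb E\Big[\mathbf 1_G\sum_k\mathbf 1_{\mathcal A_k}\Sigma_k(\theta)\Big]-\frac C{\delta L}\,\mathbb E\sum_k\mathbf 1_{\mathcal A_k}q_k.$$

On $\mathcal A_k$, the set $G$ has conditional probability at least $1/2$. Occupancy measures are comparable throughout $B$. Consequently
$$\mathbb E\sum_k\mathbf 1_{\mathcal A_k}q_k\le C\,\mathbb E\sum_{x\notin F}N_{\tau+1}(x)=O(L),$$
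so the subtracted term stays bounded as $K\to\infty$.

We bound the first term using (7), dominated convergence and (10). Dividing by $\mathbb P(G)\sqrt L$ and letting $K\to\infty$, we obtain
$$\gamma'\ge(1-3\sqrt\delta/c_0)(\gamma-C\sqrt\delta).$$
For small $\delta$ this contradicts $\gamma'<\gamma$. Theorem 2 is proved. ∎

## 6 Explicit Constants and the Role of Randomization

### 6.1 A Static Formula

In general, the variance $v^\nu(x)$ depends on how play continues after $x$. When it does not, for example with deterministic transitions and random rewards, it suffices to consider constant schedules.

**Proposition 1.** Suppose the game is two-sided and $v^\nu(x)=v(x)$ for all $\nu$ and all $x\notin\mathcal O$. Then
$$\Gamma^2=\frac8\pi\,\inf\Big\{\sum_{x\notin\mathcal O}v(x)\,n(x)\ :\ n\text{ is a sufficient flow and }\sum_xn(x)\,\mathrm{gap}(x)=0\Big\}.$$

*Proof.* The length of a schedule is the Euclidean length of the curve $t\mapsto\big(2\sqrt{v(x)n_t(x)}\big)_{x\notin\mathcal O}$. It is therefore at least the norm of the endpoint. By (2), the constant schedule with the same final counts attains this bound. By (1), the final counts of balanced schedules are exactly the flows with $\sum_xn(x)\,\mathrm{gap}(x)=0$. ∎

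The sum of gaps, which is the objective in the single-agent program, has become a constraint. The new objective is the total variance.

**Example.** Let $0<p_-<p<p_+<1$. The max-player either stops and wins with probability $p_-$, or passes. After a pass, the min-player chooses whether the max-player wins with probability $p$ or $p_+$. A win leads to a state that pays 1, and all other rewards are 0. The three probabilities are unknown, and $V^*=p$.

Let $n_\pm$ be the counts of the two suboptimal moves, and let $\mathrm{kl}$ be the Bernoulli divergence. Sufficiency requires $n_\pm\ge1/\mathrm{kl}(p_\pm,p)$. Strict inequalities suffice once the optimal move has a large enough count. Balance means $n_+(p_+-p)=n_-(p-p_-)$. Hence
$$\Gamma^2=\frac8\pi\,\max\left\{\frac{p_+-p}{\mathrm{kl}(p_+,p)},\ \frac{p-p_-}{\mathrm{kl}(p_-,p)}\right\}\left(\frac{p_+(1-p_+)}{p_+-p}+\frac{p_-(1-p_-)}{p-p_-}\right).$$
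For $p=1/2$ and $p_\pm=1/2\pm\Delta$, this gives $\Gamma\sim\sqrt{2/\pi}\,/\Delta$ as $\Delta\to0$.

### 6.2 When the Logarithm Is Necessary

Call an interior game *non-degenerate* if the following two conditions hold.

1. $v^\nu(x)>0$ for every policy $\nu$ and every move with $|\mathcal Y_x|\ge2$.
2. Some interior game $\lambda$ agrees with it on $\mathcal O$ and has a different value.

The first condition always holds for Bernoulli rewards, where $\mathcal Y_x$ is the product of $\{0,1\}$ with a set of next states. The second says that optimal play alone does not reveal the value. The example above satisfies both.

**Theorem 3 (Main Theorem 3: The Two Regimes).** Every non-degenerate two-sided game has $\Gamma>0$. In almost every non-degenerate game, a consistent learner has $\liminf_KR_K/\log K>0$ if it uses only deterministic policies or if the game is one-sided.

*Proof.* Fix $\lambda$ as in the second condition, so that $\lambda\in\mathrm{Alt}(\mathcal O)$. Let $\mathcal X'=\{x\notin\mathcal O:|\mathcal Y_x|\ge2\}$. Only these moves contribute to $I_\theta(\cdot,\lambda)$. So every sufficient schedule has $n_T(x)\ge c$ for some $x\in\mathcal X'$. Its length is at least $2\sqrt{c\min_\nu v^\nu(x)}$, which is positive by compactness. This proves the first claim.

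For each deterministic $j$ and each possible $\mathcal O$, the difference $V^j_\theta-V^{\nu^\circ}_\theta$ is a polynomial in $\theta$. Discard the zero sets of those polynomials that do not vanish identically on $\Theta$.

If $j$ makes a move $x\in\mathcal X'$, the gradient of this polynomial in $\theta_x$ is the nonconstant vector $g^j_x$. The polynomial is then nonzero on $\Theta$, so $V^j\ne V^*$. There are finitely many deterministic policies, so all of them satisfy
$$|V^j-V^*|\ge c\,I_\theta(d^j,\lambda)$$
for some $c>0$. In a one-sided game the differences $V^j-V^*$ have a common sign, and the inequality extends by mixing to every policy.

In either case, $\mathrm{Regret}(K)\ge cL\,I_\theta(n,\lambda)$ with $n$ as in Lemma 4. That lemma gives $\mathrm{Regret}(K)\ge\min\{1,c/2\}\,L$ with probability tending to one. ∎

## 7 Conclusion

For almost every non-degenerate tabular 2-TBSG, the optimal vanilla regret has order $\sqrt{\log K}$ if the game is two-sided and $\log K$ if it is one-sided. In the two-sided case, the optimal constant is $\Gamma$. The learner still needs logarithmically many exploratory episodes, but it pays only for its uncertainty about how to cancel their effects. It remains open whether an efficient model-free algorithm can attain this order with polynomial lower-order terms.

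## A Proofs of Lemmas 1 and 2

**Lemma 1.** The triangle inequality and $\sigma^{\nu_t}(x)\le H\dot n_t(x)/2$ give
$$\ell^F_0-\ell^F_\delta\le\frac H2\sum_x\int_0^{n_T(x)}\big(n^{-1/2}-(n+\delta)^{-1/2}\big)\,dn\le H|\mathcal X|\sqrt\delta.$$
This proves (a). The same computation gives $\ell\le H\sum_x\sqrt{n_T(x)}$.

Part (b) follows from a change of variables and the fact that earlier counts only enlarge the denominators.

For (c), apply $\mathrm{Bal}_\theta(\cdot,V^*)$ to the uniform policy. Since the game is two-sided, the mixing weight is less than one, so the result makes every reachable move with positive probability. Run it for time $C\delta$.

**Lemma 2.** The probability of a trajectory is the product of a factor depending only on the policy and a factor depending only on the game. Passing from $\lambda$ to $\lambda'$ in $B$ multiplies the second factor by $1+O(\|\lambda-\lambda'\|)$. In particular, total variation distances between policies are comparable throughout $B$.

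(a) The quantities $d^\nu_\lambda(x)$ and $V^\nu_\lambda$ are expectations of bounded functions of the trajectory. So is $\lambda_x(y)g^\nu_{\lambda,x}(y)$, which is the expected reward from $x$ onward on the event that $x$ is made with outcome $y$. This handles $d$, $V$ and $g$. For $\sigma$, note that standard deviation is a seminorm and that $\mathrm{Var}_{\lambda'_x}f\le(1+C\|\lambda-\lambda'\|)\mathrm{Var}_{\lambda_x}f$ for every $f$.

(b) For small $B$, both extreme values of $\lambda$ are at distance at least $\kappa/2$ from $w$. The mixing weight therefore satisfies $\epsilon\le2|V^\nu_\lambda-w|/\kappa$. Let $\bar d$ be the mixed occupancy measure. At a state $s$ with $\bar d(s)>0$, the new policy mixes $\nu$ with $\nu^\pm$, putting weight $\epsilon\,d_\lambda^{\nu^\pm}(s)/\bar d(s)$ on the latter. Couple the two trajectories until their actions first differ. This bounds the total variation distance in $\lambda$ by $\epsilon\sum_sd_\lambda^{\nu^\pm}(s)=\epsilon H$.

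(c) By (a), the counts differ by at most $C\epsilon$. Take $\delta=2C\epsilon$. For each move,
$$\left|\frac\sigma{\sqrt{n+\delta}}-\frac{\sigma'}{\sqrt{n'+\delta}}\right|\le\frac{|\sigma-\sigma'|}{\sqrt\delta}+\frac{C\epsilon H\,\dot n}{(n+\delta/2)^{3/2}}.$$
Both terms integrate to $O(\sqrt\epsilon)$. Lemma 1(a) completes the proof.

(d) Split the logarithm into $\log(1/\zeta_x(y))$ and $\log\lambda_x'(y)$. The first part is nonnegative, so we may use $z\ge(1-\epsilon)n\lambda$. The second part is bounded and Lipschitz on the common support, so it contributes an error of $O(\epsilon\|n\|_1)$.

(e) In (1), only moves outside $F$ contribute. Replacing $V^\nu_{\lambda'}(s')$ by $V^\nu_\lambda(s')$ changes it by $O(\|\lambda-\lambda'\|)$, which gives the first bound. For the second, $d^\nu_{\lambda'}=(1+O(\|\lambda-\lambda'\|))\,d^\nu_\lambda$, and $\sqrt{v^\nu_\lambda}$ is Lipschitz in $\lambda$ by the argument in (a). ∎

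## B Proof of Lemma 3

We use upper and lower confidence bounds, as in [BJ20, DYWD22]. View the deterministic policies of the two players as the rows $i$ and columns $j$ of a matrix game. By backward induction, it has a pure saddle point of value $V^*$.

Maintain Hoeffding intervals $[\underline V(i,j),\overline V(i,j)]$ with error probability $K^{-2}$ per entry and sample size, and play
$$i_k\in\arg\max_i\min_j\overline V(i,j),\qquad j_k\in\arg\min_j\max_i\underline V(i,j).$$
With probability $1-O(1/K)$, all intervals are valid at all times. In that case,
$$\underline V(i_k,j_k)\le\min_j\max_i\underline V(i,j)\le V^*\le\max_i\min_j\overline V(i,j)\le\overline V(i_k,j_k).$$
The interval of the played entry thus contains both its own value and $V^*$. Each entry with a value other than $V^*$ is therefore played $O(\log K)$ times. ∎

## C Proof of Lemma 4

Let $\mathcal D$ be the event in the lemma, regarded as a set of policy sequences. Let $I_k=I_\theta(d_\theta^{\nu_k},\lambda)$, and let $W_k$ be the log-likelihood ratio of $\theta$ to $\lambda$ in episode $k$.

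Under $\theta$, the conditional mean of $W_k$ is $I_k$. The variable $W_k$ is bounded, and it vanishes unless a move with $\lambda_x\ne\theta_x$ is made. Its conditional second moment is therefore at most $CI_k$. Likewise, (1) gives $|V^{\nu_k}_\lambda-V^{\nu_k}_\theta|\le CI_k$.

On $\mathcal D$, the regret measured in $\lambda$ is consequently at least $K|V^*_\lambda-V^*_\theta|-CL$. Markov's inequality gives $\mathbb P_\lambda(\mathcal D)\le CR_K(\lambda)/K$. By a change of measure and consistency,
$$\mathbb P_\theta\Big(\mathcal D,\ \sum_kW_k\le(1-\delta/2)L\Big)\le K^{1-\delta/2}\,\mathbb P_\lambda(\mathcal D)\to0.$$

On the rest of $\mathcal D$, the martingale sum $\sum_k(W_k-I_k)\,\mathbf 1\{I_1+\dots+I_k\le L\}$ exceeds $\delta L/2$. Its variance is $O(L)$, so this also has vanishing probability. ∎

## D Proof of Lemma 5

**Regularity and measurability.** Consider the finitely many polynomials $Q^j_\theta(s,a)-V^j_\theta(s)$, with $j$ deterministic. Outside the zero sets of those that do not vanish identically, all their signs are locally constant. A deterministic policy that is optimal at every state then remains so nearby, with the same sets of optimal actions. Thus almost every game is regular.

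At a regular two-sided game, take a nearly shortest schedule for $\Gamma$ or for $\mathrm{cost}(x)$. Use Lemma 1 to make its counts positive and its constraint strict, and then balance its policies in a nearby game. Lemma 2(b,c,d) shows that $\Gamma$ and $\mathrm{cost}(x)$ are upper semicontinuous, hence Borel.

**Part (a).** Fix a balanced schedule. For any $\epsilon,u>0$, Lemma 1(b) gives a balanced schedule of length at most $\epsilon$ whose counts on $F$ are at least $u$. Place it before the given schedule. The concatenation has length at most
$$\epsilon+\ell_0^F+O(T/\sqrt u),\tag{12}$$
and its final counts are at least $n_T+u\mathbf 1_F$. Letting $u\to\infty$ and $\epsilon\to0$, and rescaling time, proves (a).

**Part (b).** We first remove a null set. For each possible $\mathcal O$ and $F$, and each set $U$ in a countable base of open balls for the coordinates outside $F$, consider
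$$P_U=\{(\lambda_x)_{x\in F}:\lambda\in\mathrm{Alt}(\mathcal O),\ (\lambda_x)_{x\notin F}\in U\}.$$
Projections of semialgebraic sets are semialgebraic, and semialgebraic sets have boundaries of measure zero [BCR98]. So for almost every $\theta$, the point $(\theta_x)_{x\in F}$ lies on the boundary of no $P_U$. Whenever it lies in the closure of some $P_U$, it therefore lies in $P_U$.

For such $\theta$, every interior game in the closure of $\mathrm{Alt}(\mathcal O)$ that agrees with $\theta$ on $F$ is a limit of points of $\Lambda$.

By rescaling, assume $p=1$. By Lemma 1, at an arbitrarily small increase of $\ell_0^F$ we may assume that all counts are positive and $\phi(n_T)>1$. We claim that $n_T+u\mathbf 1_F$ is sufficient for all large $u$.

If not, there are $u\to\infty$ and $\lambda^u\in\mathrm{Alt}(\mathcal O)$ with $I_\theta(n_T+u\mathbf 1_F,\lambda^u)<1$. Any limit point $\lambda$ agrees with $\theta$ on $F$. By lower semicontinuity, it satisfies $I_\theta(n_T,\lambda)\le1$. Since $\theta$ is interior and all counts are positive, $\lambda$ is interior. It is therefore a limit of points of $\Lambda$, and continuity gives $\phi(n_T)\le1$, a contradiction.

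Thus the concatenated schedule in (12) is balanced and sufficient for large $u$. Letting $u\to\infty$ and $\epsilon\to0$ gives $\Gamma\le c_0\,\ell_0^F$. ∎
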